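# Mesh-Independent Convergence of Sequential Global Programming to Element-wise Globally Optimal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential global programming method of Semmler, Pflug and Stingl for material optimization in electromagnetic scattering has first order optimal accumulation points. For discrete materials every design has this property. We add a randomized exchange step to the method and prove a stronger theorem. At every accumulation point, no change of one element, or of one patch from a prescribed family, to any admissible materials lowers the objective. The sum of the best element-wise improvements falls below $\varepsilon$ within an expected number of $O(\varepsilon^{-2})$ iterations. A variant reaches this accuracy in expectation with $O(\varepsilon^{-4})$ linear solves in total. Both bounds depend on the mesh only through the stability constant of the state equation, which is shown to be uniformly bounded for passive materials and an accurate absorbing layer. The whole sequence converges under a Kurdyka–Łojasiewicz condition. Two examples show that the original method can stall at a fixed distance from element-wise optimality, and that its iterates can diverge for smooth data.

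## 1. Introduction

The design of a scatterer from a catalogue of materials is a problem in which the principal coefficient of a Helmholtz equation ranges over a non-convex set. Semmler, Pflug and Stingl [22] introduced sequential global programming (SGP) for this problem. Their main result [22, Theorems 11 and 13] asserts convergence to first order optimal designs. They observe that for a large grayness penalty every design made of pure materials is a local minimizer, and they leave a closer study of the limit points open.

For related methods, proximal stationarity of accumulation points [19] and convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property [5] are known. Coordinate-wise minima can be reached by changing one or two coordinates per step [6]. For SGP, separable models that are exact under the change of a single element were developed in [12, 17, 18]. Nees, Pflug and Stingl [18] test numerically that no single change improves their final design, and point out that escape from stationary points is not guaranteed.

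In function space, Wachsmuth [24] drives the residual of the Pontryagin principle to zero for controls outside the principal part. For controls in the principal part, that principle is available as a necessary condition [23], and a trust-region method is known to converge to first order stationary points [2]. We know of no mesh-independent bound on the work needed to reach element-wise optimality.

In this paper we prove such a bound, without any restriction on the material contrast or any regularity of the design. The obstacle is that the interaction of many simultaneous changes can be as large as the sum of their individual effects, however fine the mesh. Changing one element at a time avoids this, but the number of steps then grows with the number of elements.

We therefore minimize the exact separable model globally and carry out each proposed change only with probability $p$. The expected gain is of order $p$, and we prove that the expected interaction is $O(p^2)$, uniformly in the mesh. This estimate adapts to arbitrary designs, indefinite equations and nonlinear objectives the energy estimates for Bernoulli perturbations of Anantharaman and Le Bris [4] and Duerinckx and Gloria [10]. Random subsets are also used to decouple parallel coordinate descent [21], and the summation that yields the rate is that of the non-convex Frank–Wolfe method [14].

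Section 2 gives the state equation. Section 3 contains the optimization problem, its discretization and the stability result. Section 4 presents the algorithm and the main results, Theorems 9, 12 and 14. Section 5 contains the two examples.

We write $\mathbb S_{\mathbb C}$ for the complex symmetric $2\times2$ tensors, with $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$, and give $\mathbb S_{\mathbb C}^K$ the product norm. The superscripts $R$ and $I$ denote real and imaginary parts. The product $\xi\cdot\zeta$ is bilinear. Complex spaces are regarded as real when we differentiate.

## 2. Prerequisites

We use the setting of [22]. The square $\Omega\subset\mathbb R^2$ consists of a design domain $\Omega_D$, a particle $\Omega_P$, a background region and a surrounding perfectly matched layer (PML). The inverse permittivity is the design $B$ in $\Omega_D$. Elsewhere it is a fixed bounded function $B_C$, equal to $B_P$ in $\Omega_P$ and to the background tensor $B_b$ in the remainder. For the wavenumber $\omega>0$, the PML is described by
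$$
A_\epsilon=\operatorname{diag}\Big(\frac{s(y)}{s(x)},\frac{s(x)}{s(y)}\Big),\qquad A_\mu=s(x)s(y),\qquad s(t)=1+\frac{\imath\sigma_0}{\omega}\max(0,|t|-d).
$$
Note that $\operatorname{Re}A_\epsilon$ is uniformly positive definite.

Given a smooth incident field $u_I$, the scattered field $u\in H_0^1(\Omega,\mathbb C)$ solves
$$
a_B(u,\varphi)=l_C(\varphi)-\int_{\Omega_D}B\nabla u_I\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1_0(\Omega,\mathbb C),\tag{1}
$$
where
$$
\begin{aligned}
a_B(u,\varphi)&=\int_{\Omega_D}B\nabla u\cdot\nabla\varphi+\int_{\Omega\setminus\Omega_D}B_CA_\epsilon\nabla u\cdot\nabla\varphi-\omega^2\int_\Omega A_\mu u\varphi,\\
l_C(\varphi)&=\int_\Omega B_b\nabla u_I\cdot\nabla\varphi-\int_{\Omega\setminus\Omega_D}B_C\nabla u_I\cdot\nabla\varphi .
\end{aligned}
$$

## 3. The material optimization problem

In [22] the admissible set $\mathcal G\subset\mathbb S_{\mathbb C}$ is a finite union of edges $\psi_l([0,1])$, and the grayness of $Y\in\mathcal G$ is
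$$J^g(Y)=\min\{\alpha(1-\alpha):\psi_l(\alpha)=Y\text{ for some }l\}.$$
We only require that $\mathcal G$ is nonempty and compact and that $J^g:\mathcal G\to[0,\infty)$ is lower semicontinuous. This also covers finite catalogues.

### 3.1. Discretization

Take a triangulation that resolves the subdomains, and let $T_1,\dots,T_K$ be its triangles in $\Omega_D$. A design $B\in\mathcal B:=\mathcal G^K$ is identified with a piecewise constant function. Let $V_h\subset H_0^1(\Omega,\mathbb C)$ be the space of linear finite elements. The *stability constant* $C_S$ is the least number with
$$
\|v\|_{H^1}\le C_S\sup_{0\ne\varphi\in V_h}\frac{|a_B(v,\varphi)|}{\|\varphi\|_{H^1}}\qquad\text{for all }v\in V_h,\ B\in\mathcal B .
$$
Let $u(B)\in V_h$ be the Galerkin solution of (1), and put
$$e(B)=(\nabla u(B)+\nabla u_I)|_{\Omega_D}\in H:=L^2(\Omega_D,\mathbb C^2).$$
With $\gamma\ge0$, the problem is
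$$
\min_{B\in\mathcal B}\ \mathcal J(B):=f(B)+\gamma\sum_{i=1}^KJ^g(B_i),
$$
where $f$ is the sum of the reduced physical objective and the regularization.

**Assumption 1 (standing assumption).** The discrete state equation is uniquely solvable for every $B\in\mathcal B$, and $f$ is twice continuously differentiable near $\mathcal B$.

This is the setting of [22]. By compactness it gives $C_S<\infty$ on each mesh. To compare different meshes we need an objective that is defined independently of them.

**Assumption 2 (objective functional).** We have $f(B)=\Phi(B,u(B),Be(B))$ for a fixed real $C^4$ function $\Phi$ on $L^2(\Omega_D,\mathbb S_{\mathbb C})\times H_0^1(\Omega,\mathbb C)\times H$. The function $\Phi$ and its first four derivatives are bounded on bounded sets.

**Remark 3 (objectives that are covered).** The extinction cross section, the tracking functional and the filter regularization of [22] are continuous polynomials of degree at most two in $(B,u,Be)$. They satisfy Assumption 2. For finitely many incident waves, one replaces $u$ and $e$ by tuples and the operators below by block diagonal ones.

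A constant is called *uniform* if it depends only on $\mathcal G$, $\Phi$, the data of (1) and an upper bound for $C_S$.

### 3.2. Stability

We show that $C_S$ stays bounded under mesh refinement. For a fixed coefficient, stability by unique continuation is treated in [13]. Our coefficients may oscillate on the scale of the mesh, so we also use the div–curl argument of Murat and Tartar [16].

Let $B_b=\mathbb 1$. Let $U$ be an open disc that contains $\overline{\Omega_D\cup\Omega_P}$ and has positive distance from the PML. Let $\Lambda:H^{1/2}(\partial U)\to H^{-1/2}(\partial U)$ be the Dirichlet-to-Neumann map for outgoing waves. We use two published facts.

* For $v\ne0$ one has $\operatorname{Re}\int_{\partial U}\bar v\,\Lambda v\le0$ and $\operatorname{Im}\int_{\partial U}\bar v\,\Lambda v>0$; see [15, Section 3].
* Let $A$ be real, measurable, bounded and uniformly elliptic on a connected open subset of $\mathbb R^2$. A weak solution of $-\operatorname{div}(A\nabla v)=\omega^2v$ that vanishes on a nonempty open set vanishes identically [3].

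We say that the PML has *error at most $\nu$* if the Dirichlet problem for the PML equation in $\Omega\setminus\overline U$, with zero data on $\partial\Omega$, is uniquely solvable, and its Dirichlet-to-Neumann map on $\partial U$ differs from $\Lambda$ by at most $\nu$ in operator norm.

**Proposition 4 (uniform stability).** *Suppose there are $t\ge0$ and $\alpha\in(0,1]$ such that all $Y\in\mathcal G$ and all values $Y$ of $B_P$ satisfy*
$$
Y^I\preceq0,\qquad Y^R-tY^I\succeq\alpha\mathbb 1.\tag{2}
$$
*Then there is $\nu_0>0$ with the following property. For every PML with error at most $\nu_0$ and every shape-regular family of meshes, there is $h_0>0$ such that $C_S$ is bounded over all meshes of width $h\le h_0$.*

All materials in the examples of [22], including the metals, satisfy (2) with $t=11$.

*Proof.* *Step 1: passive pairs.* For $\xi,\sigma\in\mathbb C^2$ put $\rho=-\operatorname{Im}(\sigma\cdot\bar\xi)=\sigma^R\cdot\xi^I-\sigma^I\cdot\xi^R$. Let $\sigma=Y\xi$, where $Y$ is $\mathbb 1$ or one of the tensors in (2). Then $\rho=-\xi^HY^I\xi\ge0$ and $|Y^I\xi|^2\le\|Y^I\|\rho$. Moreover
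$$\sigma=(Y^R-tY^I)\xi+(t+\imath)Y^I\xi .$$
Young's inequality gives constants $\kappa_1,\kappa_2>0$, independent of $Y$, with
$$
\rho\ge0,\qquad|\xi^s|^2+|\sigma^s|^2\le\kappa_1\,\sigma^s\cdot\xi^s+\kappa_2\,\rho\quad\text{for }s\in\{R,I\}.\tag{3}
$$
Call a pair of fields on $U$ *passive* if it satisfies (3) almost everywhere.

Suppose passive pairs $(\xi_n,\sigma_n)$ converge weakly in $L^2$ to $(\xi,\sigma)$, and $\sigma_n\cdot\xi_n^s\to\sigma\cdot\xi^s$ in distributions for $s=R,I$. Then $(\xi,\sigma)$ is passive. To see this, test (3) with nonnegative functions and use weak lower semicontinuity of the squared norms.

*Step 2: a uniqueness statement.* We claim that there is $\nu_0>0$ such that $u=0$ whenever $u\in H^1(U)$, the pair $(\nabla u,\sigma)$ is passive, $-\operatorname{div}\sigma=\omega^2u$, and
$$\|\sigma\cdot\mathbf n-\Lambda u\|_{H^{-1/2}(\partial U)}\le\nu_0\|u\|_{H^{1/2}(\partial U)}.$$

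Otherwise there are such pairs $(u_n,\sigma_n)$ with $1/n$ in place of $\nu_0$ and $\|u_n\|_{H^1}=1$. By (3) the $\sigma_n$ are bounded in $L^2$. Pass to a weakly convergent subsequence with limit $(u,\sigma)$. For $\psi\in C_c^\infty(U)$,
$$
\int\psi\,\sigma_n\cdot\nabla u_n^s=\omega^2\int\psi u_nu_n^s-\int u_n^s\,\sigma_n\cdot\nabla\psi.\tag{4}
$$
By Rellich's theorem this converges to $\int\psi\,\sigma\cdot\nabla u^s$. Hence $(\nabla u,\sigma)$ is passive. Also $-\operatorname{div}\sigma=\omega^2u$ and $\sigma\cdot\mathbf n=\Lambda u$. Green's formula gives
$$\operatorname{Im}\int_{\partial U}\bar u\,\Lambda u=-\int_U\rho\le0 .$$
Therefore $u$ and $\sigma\cdot\mathbf n$ vanish on $\partial U$, and $\rho=0$.

Extend $u$ and $\sigma$ by zero. For $\xi=\nabla u^s$ define
$$
A=\frac{\sigma^s(\sigma^s)^T}{\sigma^s\cdot\xi}+\mathbb 1-\frac{\xi\xi^T}{|\xi|^2}
$$
where $\xi\neq0$, and $A=\mathbb 1$ elsewhere. By (3), $A$ is symmetric positive definite with $A\xi=\sigma^s$, $\operatorname{tr}A\le\kappa_1+2$ and $\det A\ge\min(1,1/\kappa_1)$. Unique continuation gives $u^s=0$ for $s=R,I$.

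Consequently $u_n\to0$ in $L^2$, and
$$I_n:=\int_U\sigma_n\cdot\nabla\bar u_n=\int_{\partial U}\bar u_n\Lambda u_n+o(1).$$
By (3) and the signs of $\Lambda$, we get $\|\nabla u_n\|^2\le\kappa_1\operatorname{Re}I_n-2\kappa_2\operatorname{Im}I_n\le o(1)$. This contradicts the normalization.

*Step 3: the discrete problem.* Fix a PML with error at most $\nu_0$ and suppose the assertion fails. Then there are $h_n\to0$, designs $B^n$ and $u_n\in V_{h_n}$ such that $\|u_n\|_{H^1}=1$ and $a_{B^n}(u_n,\cdot)\to0$ in the norm of $V_{h_n}^*$. Let $\sigma_n$ be $B^n\nabla u_n$ in $\Omega_D$ and $B_CA_\epsilon\nabla u_n$ elsewhere. Pass to weak limits $u,\sigma$. Testing with interpolants of smooth functions gives $-\operatorname{div}\sigma=\omega^2A_\mu u$.

Let $\psi\in C^\infty(\overline\Omega)$. Since $u_n$ is piecewise linear, $\psi u_n^s$ differs from its nodal interpolant by $O(h_n)$ in $H^1$. Thus (4) holds on $\Omega$ up to $o(1)$, with $\omega^2A_\mu$ in place of $\omega^2$. It follows that
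$$
\int_\Omega\psi\,\sigma_n\cdot\nabla u_n^s\to\int_\Omega\psi\,\sigma\cdot\nabla u^s.\tag{5}
$$
So $(\nabla u,\sigma)$ is passive in $U$, and $u$ solves the PML equation outside $U$. Step 2 gives $u=0$ in $U$, and unique solvability gives $u=0$ outside.

Choose $\psi\in C_c^\infty(U,[0,1])$ equal to one on $\Omega_D\cup\Omega_P$. Then (3) and (5) give $\int\psi|\nabla u_n|^2\to0$. Positivity of $\operatorname{Re}A_\epsilon$ and (5) give $\int(1-\psi)|\nabla u_n|^2\to0$. This again contradicts the normalization. ∎

## 4. Optimization Algorithm

We first introduce two separable models and the algorithm. We then prove convergence and the mesh-independent rate, and finally bound the cost of the subproblem. In this section $C$ denotes uniform constants, whereas $c,c_1,c_2,\dots$ may depend on the mesh.

### 4.1. Separable approximations

**Definition 5 (hyperbolic approximation [22]).** For $s\in\{R,I\}$ let $L^s,U^s$ be multiples of $\mathbb 1$ with $L^s\prec Y^s\prec U^s$ for all $Y\in\mathcal G$. Given $\bar B\in\mathcal B$, let $\nabla_\pm^{i,s}$ be the positive and negative semidefinite parts of the gradient of $f$ at $\bar B$ with respect to $B_i^s$. For $\tau\ge0$ put
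$$
\begin{aligned}
f^\tau_{\bar B}(B)=\text{const}+\sum_{i,s}\Big(&\big\langle(U^s-\bar B_i^s)\nabla_+^{i,s}(U^s-\bar B_i^s)+\tau(B_i^s-\bar B_i^s)^2,\,(U^s-B_i^s)^{-1}\big\rangle\\
+&\big\langle(L^s-\bar B_i^s)\nabla_-^{i,s}(L^s-\bar B_i^s)-\tau(B_i^s-\bar B_i^s)^2,\,(L^s-B_i^s)^{-1}\big\rangle\Big),
\end{aligned}
$$
with the constant chosen so that $f^\tau_{\bar B}(\bar B)=f(\bar B)$. Let $\mathcal J^\tau_{\bar B}(B)=f^\tau_{\bar B}(B)+\gamma\sum_iJ^g(B_i)$.

The function $f^0_{\bar B}$ is convex and has gradient $\nabla f(\bar B)$ at $\bar B$. The convex hull of $\mathcal G$ stays away from the asymptotes. Hence there are $c_1,c_2>0$ such that, for all $B,\bar B\in\mathcal B$,
$$
\begin{aligned}
f^\tau_{\bar B}(B)&\ge f(\bar B)+\langle\nabla f(\bar B),B-\bar B\rangle+c_1\tau\|B-\bar B\|^2,\\
\|\nabla f^\tau_{\bar B}(B)-\nabla f(\bar B)\|&\le c_2(1+\tau)\|B-\bar B\|.
\end{aligned}\tag{6}
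$$

For the second model, fix a family $\mathcal P$ of nonempty subsets of $\{1,\dots,K\}$, called *patches*, which contains all singletons.

**Definition 6 (proposal and gap).** A *proposal* at $B\in\mathcal B$ consists of a design $Y\in\mathcal B$ and pairwise disjoint patches $P_1,\dots,P_n$. For $S\subset\{1,\dots,n\}$ let $B[S]$ be the design equal to $Y$ on $\bigcup_{i\in S}P_i$ and to $B$ elsewhere. We abbreviate $B[\{i\}]$ by $B[i]$ and $B[\{i,j\}]$ by $B[i,j]$. The *gains* of the proposal are $g_i=\mathcal J(B)-\mathcal J(B[i])$. The *gap* of $B$ is
$$
g(B)=\max_{\text{proposals}}\ \sum_{i=1}^ng_i\ \ge0 .
$$
We call $B$ *$\mathcal P$-optimal* if $g(B)=0$.

The maximum exists by compactness and lower semicontinuity. If all patches are singletons, an optimal proposal is a global minimizer of the exact separable model of [12, 17], and
$$
g(B)=\sum_{i=1}^K\Big(\mathcal J(B)-\min_{Y\in\mathcal G}\mathcal J(B_1,\dots,B_{i-1},Y,B_{i+1},\dots,B_K)\Big).
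$$
The gap is a sum over all elements, so it does not become small merely because the elements do; see Section 5.1.

**Remark 7 (relation to first order optimality).** A design is $\mathcal P$-optimal exactly when no change confined to one patch lowers $\mathcal J$. In that case each $B_i$ minimizes $\mathcal J$ over all of $\mathcal G$ when the other tensors are fixed. All difference quotients along the edges of $\mathcal G$ are then nonnegative, so $B$ is first order optimal in the sense of [22, Definition 12].

**Algorithm 1 (SGP with exchange steps).** Choose $B^1\in\mathcal B$, $\theta>1$, $\delta>0$ and $0<\tau_{\min}\le\tau_{\max}$. For $m=1,2,\dots$ set $p_m=m^{-1/2}$ and do the following.

1. Compute an optimal proposal at $B^m$ and the gap $g(B^m)$.
2. If $g(B^m)\le p_m$, set $\bar B^m=B^m$. Otherwise perform an *exchange*. Put each $i\in\{1,\dots,n\}$ into a set $S$ independently with probability $p_m$, and let $i^*$ be an index of largest gain. Let $\bar B^m$ be whichever of $B^m[S]$ and $B^m[i^*]$ has the smaller objective.
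3. Choose $\tau\in[\tau_{\min},\tau_{\max}]$ and let $B^+$ minimize $\mathcal J^\tau_{\bar B^m}$ over $\mathcal B$. Repeat with $\tau\leftarrow\theta\tau$ until $\mathcal J(B^+)\le\mathcal J(\bar B^m)-\delta\|B^+-\bar B^m\|^2$. Set $B^{m+1}=B^+$.

Step 3 is one outer iteration of [22, Algorithm 1], with a non-strict test so that a zero step is accepted. All choices are made by measurable rules that depend only on the past.

### 4.2. Convergence theory

Extend $\mathcal J$ by $+\infty$ outside $\mathcal B$, and let $\partial\mathcal J$ be its limiting subdifferential. Put
$$s_m=\|B^{m+1}-\bar B^m\|,\qquad d_m=\mathcal J(B^m)-\mathcal J(B^{m+1}).$$

**Lemma 8 (inner iterations and descent).** *Step 3 terminates, and there is $c_3>0$ such that for all $m$*
$$
d_m\ge\delta s_m^2,\qquad\operatorname{dist}(0,\partial\mathcal J(B^{m+1}))\le c_3s_m .
$$
*If an exchange is performed in iteration $m$, then $d_m\ge g(B^m)/K$.*

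*Proof.* On the compact set $\mathcal B$, the gradient of $f$ is Lipschitz and the first order Taylor remainder is at most $c\|B-\bar B\|^2$. By (6) and the minimality of $B^+$,
$$
\mathcal J(B^+)+(c_1\tau-c)\|B^+-\bar B^m\|^2\le\mathcal J^\tau_{\bar B^m}(B^+)\le\mathcal J(\bar B^m).
$$
The test is therefore passed once $c_1\tau\ge c+\delta$, and the accepted values of $\tau$ are bounded. Minimality also gives $\nabla f(B^+)-\nabla f^\tau_{\bar B^m}(B^+)\in\partial\mathcal J(B^+)$. By (6) this vector has norm at most $c_3s_m$.

In an exchange the largest gain is at least $g(B^m)/K$. Thus Step 2 lowers $\mathcal J$ by at least this amount, and neither step increases $\mathcal J$. ∎

We use the KL property in the form of [9, Lemma 6]. Let $\mathcal J$ be a KL function that equals $\mathcal J^*$ on a compact set $\mathcal A$. Then there are $r_0>0$ and a concave $\phi\in C[0,r_0)\cap C^1(0,r_0)$, with $\phi(0)=0$ and $\phi'>0$, such that
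$$
\phi'(\mathcal J(B)-\mathcal J^*)\operatorname{dist}(0,\partial\mathcal J(B))\ge1\tag{7}
$$
for all $B$ near $\mathcal A$ with $0<\mathcal J(B)-\mathcal J^*<r_0$.

Lower semicontinuous, globally subanalytic functions are KL functions [8]. Hence $\mathcal J$ is one if $f$ is real analytic near $\mathcal B$ and the $\psi_l$ are real analytic near $[0,1]$. This covers all objectives and parametrizations used in [22].

**Theorem 9 (convergence results).** *For every realization of the random choices in Algorithm 1, the following holds.*

a) *The values $\mathcal J(B^m)$ decrease to a limit $\mathcal J^*$, and $g(B^m)\to0$.*

b) *Every accumulation point $B^*$ is $\mathcal P$-optimal, and $\mathcal J(B^*)=\mathcal J^*$.*

c) *If $\mathcal J$ is a KL function, then only finitely many exchanges occur and $\sum_m\|B^{m+1}-B^m\|<\infty$. In particular, the whole sequence converges to a $\mathcal P$-optimal design.*

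*Proof.* a) The $d_m$ are nonnegative and summable, and $g(B^m)\le\max(p_m,Kd_m)$ by Lemma 8.

b) Let $B^m\to B^*$ along a subsequence. Fix $P\in\mathcal P$ and $Y\in\mathcal B$. Let $\tilde B^m$ and $\tilde B^*$ arise from $B^m$ and $B^*$ by inserting $Y$ on $P$. By the definition of the gap,
$$
f(B^m)+\gamma\sum_{i\in P}J^g(B_i^m)\le f(\tilde B^m)+\gamma\sum_{i\in P}J^g(Y_i)+g(B^m).
$$
Lower semicontinuity gives $\mathcal J(B^*)\le\mathcal J(\tilde B^*)$, which is $\mathcal P$-optimality. The choice $P=\{i\}$, $Y=B^*$ gives $\limsup\gamma J^g(B_i^m)\le\gamma J^g(B_i^*)$ along the subsequence. Hence $\mathcal J(B^*)=\mathcal J^*$.

c) Put $r_m=\mathcal J(B^m)-\mathcal J^*$. If some $r_m$ is zero, Lemma 8 shows that there are no further exchanges and that the sequence is constant from then on. So assume $r_m>0$ for all $m$.

Apply (7) to the set of accumulation points. For large $m$, Lemma 8 gives
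$$c_3\,\phi'(r_{m+1})\,s_m\ge1 .$$
Concavity gives $r\phi'(r)\le\phi(r)\le1$ for small $r$. Thus $r_{m+1}\le c_3s_m$, and
$$
r_m-r_{m+1}\ge c\,r_{m+1}^2\qquad\text{for }m\ge m_0,\text{ with }c=\delta/c_3^2 .
$$
Summation from $m$ to $2m-1$ yields $r_m\ge cm\,r_{2m}^2$. The numbers $t_m=cm\,r_m$ therefore satisfy $t_{2m}^2\le4t_m$, so they are bounded along $m=2^km_0$. By monotonicity, $r_m=O(1/m)$.

An exchange in iteration $m$ forces $r_m\ge d_m\ge m^{-1/2}/K$. Hence only finitely many exchanges occur.

The rest is the standard argument of [5]. For large $m$ we have $s_m=\|B^{m+1}-B^m\|$ and
$$
\phi(r_m)-\phi(r_{m+1})\ge\phi'(r_m)\,d_m\ge\frac{\delta s_m^2}{c_3s_{m-1}} .
$$
Therefore $2s_m\le s_{m-1}+(c_3/\delta)\big(\phi(r_m)-\phi(r_{m+1})\big)$, and summation gives $\sum s_m<\infty$. ∎

This proof used only the single-patch candidate, whose gain degenerates as $K\to\infty$. To use the random candidate, we express a change of design through a source term.

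Fix $B\in\mathcal B$ and write $u=u(B)$, $e=e(B)$. Define $R:H\to V_h$ and $\Gamma:H\to H$ by
$$
a_B(Rw,\varphi)=\int_{\Omega_D}w\cdot\nabla\varphi\quad\text{for all }\varphi\in V_h,\qquad\Gamma w=(\nabla Rw)|_{\Omega_D}.
$$
Both operators have norm at most $C_S$, and $\|u\|_{H^1}+\|e\|\le C$.

Let $B'=B+D\in\mathcal B$ and $w=De(B')$. Subtracting the two state equations gives $u(B')=u-Rw$ and $e(B')=e-\Gamma w$. Hence
$$
(I+D\Gamma)w=De.\tag{8}
$$
Let $\Gamma'$ be the operator belonging to $B'$. From $a_{B'}(Ry,\varphi)=\int_{\Omega_D}(y+D\Gamma y)\cdot\nabla\varphi$ we get $\Gamma=\Gamma'(I+D\Gamma)$. Thus $(I-D\Gamma')(I+D\Gamma)=I$, and
$$
\|y\|\le M\|(I+D\Gamma)y\|\quad\text{for all }y\in H,\qquad M:=1+C_S\operatorname{diam}\mathcal G.\tag{9}
$$
Under Assumption 2 we have $f(B')=\Psi(D,w)$, where
$$
\Psi(D,w):=\Phi\big(B+D,\ u-Rw,\ B(e-\Gamma w)+w\big)
$$
is defined on $X:=L^2(\Omega_D,\mathbb S_{\mathbb C})\times H$. On balls of uniform radius, the first four derivatives of $\Psi$ are bounded by uniform constants.

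**Lemma 10 (interaction estimate).** *Let Assumption 2 hold. There is a uniform constant $C_I$ such that for every $B\in\mathcal B$, every proposal at $B$ and all signs $\zeta_i\in\{\pm1\}$,*
$$
\Big|\sum_{i\ne j}\zeta_i\zeta_j\Delta_{ij}\Big|\le C_I,\qquad\Delta_{ij}:=\mathcal J(B[i,j])-\mathcal J(B[i])-\mathcal J(B[j])+\mathcal J(B).
$$

*Proof.* *Step 1: one patch.* Put $D_i=B[i]-B$. These functions have disjoint supports, so
$$
\sum_i\|D_iy\|^2\le C\|y\|^2\qquad\text{for all }y\in H.\tag{10}
$$
Let $w_i$ be the source belonging to $B[i]$. It is supported in patch $i$. By (8), (9) and (10),
$$\sum_i\|w_i\|^2\le M^2\sum_i\|D_ie\|^2\le C .$$

*Step 2: two patches.* Write the source belonging to $B[i,j]$ as $w_i+w_j+w_{ij}$. Subtracting the three instances of (8) gives
$$
\big(I+(D_i+D_j)\Gamma\big)w_{ij}=-D_i\Gamma w_j-D_j\Gamma w_i.\tag{11}
$$
By (9) and (10),
$$
\sum_{i\ne j}\|w_{ij}\|^2\le C\sum_j\sum_i\|D_i\Gamma w_j\|^2\le C\sum_j\|\Gamma w_j\|^2\le C.\tag{12}
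$$

*Step 3: signed sums.* Split $w_{ij}=v_{ij}+v_{ji}$, where $v_{ij}$ is the restriction to patch $i$. Restricting (11) to that patch gives
$$(I+D_i\Gamma)v_{ij}=-D_i\Gamma(w_j+v_{ji}).$$
Put
$$
W=\sum_j\zeta_jw_j,\qquad V_i=\sum_{j\ne i}\zeta_jv_{ij},\qquad V_i'=\sum_{j\ne i}\zeta_jv_{ji}.
$$
The terms of $W$ have disjoint supports, and so do the terms of each $V_i'$. Hence $\|W\|\le C$, and $\sum_i\|V_i'\|^2\le C$ by (12). Furthermore
$$(I+D_i\Gamma)V_i=-D_i\Gamma(W-\zeta_iw_i+V_i').$$
By (9) and (10),
$$
\sum_i\|V_i\|^2\le C\sum_i\big(\|D_i\Gamma W\|^2+\|w_i\|^2+\|V_i'\|^2\big)\le C .
$$
We have $\sum_{j\ne i}\zeta_jw_{ij}=V_i+V_i'$ and $\sum_{i\ne j}\zeta_i\zeta_jw_{ij}=2\sum_i\zeta_iV_i$, and the $V_i$ have disjoint supports.

Set $x_i=(D_i,w_i)$ and $x_{ij}=x_{ji}=(0,w_{ij})$. The $x_i$ are mutually orthogonal in $X$, and we have shown
$$
\sum_i\|x_i\|^2+\sum_{i\ne j}\|x_{ij}\|^2+\sum_i\Big\|\sum_{j\ne i}\zeta_jx_{ij}\Big\|^2+\Big\|\sum_{i\ne j}\zeta_i\zeta_jx_{ij}\Big\|^2\le C.\tag{13}
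$$

*Step 4: the objective.* The grayness term is separable and cancels in $\Delta_{ij}$. Therefore
$$
\begin{aligned}
\Delta_{ij}&=\Psi(x_i+x_j+x_{ij})-\Psi(x_i)-\Psi(x_j)+\Psi(0)\\
&=\int_0^1\!\!\int_0^1\Psi''(sx_i+tx_j)[x_i,x_j]\,ds\,dt+\Psi'(x_i+x_j)[x_{ij}]+O(\|x_{ij}\|^2).
\end{aligned}
$$
The sum of the last terms is bounded by (13). For $\Theta\in\{\Psi',\Psi''\}$ we have $\|\Theta(y)-\Theta(0)\|\le C\|y\|$ and
$$
\Theta(y+z)=\Theta(0)+\big(\Theta(y)-\Theta(0)\big)+\big(\Theta(z)-\Theta(0)\big)+O(\|y\|\|z\|).
$$
Insert this expansion, multiply by $\zeta_i\zeta_j$ and sum. In the second term of the expansion sum first over $j$, and in the third first over $i$.

With $x=\sum_i\zeta_ix_i$, the contribution of $\Psi''$ is at most
$$
C\Big(\|x\|^2+\sum_i\|x_i\|^2+\sum_i\|x_i\|^2\|x-\zeta_ix_i\|+\sum_{i\ne j}\|x_i\|^2\|x_j\|^2\Big).
$$
The contribution of $\Psi'$ is at most
$$
C\Big(\Big\|\sum_{i\ne j}\zeta_i\zeta_jx_{ij}\Big\|+\sum_i\|x_i\|\Big\|\sum_{j\ne i}\zeta_jx_{ij}\Big\|+\sum_{i\ne j}\|x_i\|\|x_j\|\|x_{ij}\|\Big).
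$$
Both are uniformly bounded by (13), orthogonality and the Cauchy–Schwarz inequality. ∎

**Lemma 11 (random exchange).** *Let Assumption 2 hold. Consider any proposal at $B$, with gains $g_i$ of arbitrary sign. If $S$ contains each index independently with probability $p\in[0,1]$, then*
$$
\Big|\mathbb E\,\mathcal J(B[S])-\mathcal J(B)+p\sum_ig_i\Big|\le\tfrac12C_Ip^2 .
$$

*Proof.* With a separate probability for each index, the expectation is affine in each probability. Its restriction $F(p)$ to equal probabilities therefore satisfies $F(0)=\mathcal J(B)$ and $F'(0)=-\sum_ig_i$. With $S_{ij}=S\setminus\{i,j\}$, it also satisfies
$$
F''(p)=\mathbb E\sum_{i\ne j}\Big(\mathcal J(B[S_{ij}\cup\{i,j\}])-\mathcal J(B[S_{ij}\cup\{i\}])-\mathcal J(B[S_{ij}\cup\{j\}])+\mathcal J(B[S_{ij}])\Big).
$$
Fix $S$. Consider the proposal at $B[S]$ with the same patches and with the design $B[\{1,\dots,n\}\setminus S]$. Let $\zeta_i=-1$ for $i\in S$ and $\zeta_i=1$ otherwise. The summand above equals $\zeta_i\zeta_j\Delta_{ij}$ for this proposal. Lemma 10 gives $|F''|\le C_I$ on $[0,1]$, and Taylor's theorem completes the proof. ∎

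**Theorem 12 (mesh-independent rate).** *Let Assumption 2 hold and put $C_*=\mathcal J(B^1)-\min_{\mathcal B}\mathcal J+C_I+2$. Algorithm 1 satisfies*
$$
\frac1N\sum_{m=1}^N\mathbb E\,g(B^m)\le\frac{C_*}{\sqrt N}\qquad\text{for all }N\ge1 .
$$
*For $\varepsilon>0$, the first index $m_\varepsilon$ with $g(B^{m_\varepsilon})\le\varepsilon$ satisfies*
$$\mathbb E\,m_\varepsilon\le3\,\lceil32\,C_*^2\varepsilon^{-2}\rceil .$$

Since $|f|\le C$ on $\mathcal B$, the constant $C_*$ is uniform if $\gamma=0$ or if the initial design has zero grayness. It then depends neither on $\gamma$ nor on the patches. Under the hypotheses of Proposition 4, one constant serves for all meshes with $h\le h_0$.

*Proof.* Let $\mathcal F_m$ be generated by the first $m-1$ iterations. If $g(B^m)>p_m$, Lemma 11 gives
$$\mathbb E[d_m\mid\mathcal F_m]\ge p_m\,g(B^m)-\tfrac12C_Ip_m^2 .$$
Since $d_m\ge0$, in either case
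$$
g(B^m)\le\sqrt m\,\mathbb E[d_m\mid\mathcal F_m]+\big(1+\tfrac12C_I\big)m^{-1/2}.
$$
We have $\sum_md_m\le\mathcal J(B^1)-\min\mathcal J$ and $\sum_{m\le N}m^{-1/2}\le2\sqrt N$. Thus, for $1\le k\le N$,
$$
\sum_{m=k}^N\mathbb E[g(B^m)\mid\mathcal F_k]\le C_*\sqrt N.\tag{14}
$$
The case $k=1$ is the first assertion.

Put $N_0=\lceil32C_*^2\varepsilon^{-2}\rceil$ and let $N\ge N_0$. Apply (14) to the indices $N+1,\dots,2N$. Markov's inequality gives
$$
\mathbb P(m_\varepsilon>2N)\le\frac{C_*\sqrt{2N}}{\varepsilon N}\,\mathbb P(m_\varepsilon>N)\le\tfrac14\,\mathbb P(m_\varepsilon>N).
$$
Hence $\mathbb E\,m_\varepsilon\le N_0+\sum_{k\ge0}2^kN_04^{-k}=3N_0$. ∎

### 4.3. Solution of the subproblem

A direct evaluation of the exact model in Step 1 uses a number of linear solves proportional to $K$. We now show that this dependence can also be removed. In this section all patches are singletons, Assumption 2 holds, and an upper bound for $C_S$ is known. By a *solve* we mean one linear system with the matrix of $a_B$ or its adjoint.

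Fix $B$. Let $\chi_i$ be the indicator of $T_i$ and $e_i^0$ the mean of $e$ on $T_i$. Define $\Gamma_i\in\mathbb C^{2\times2}$ by $\Gamma_i\xi=\Gamma(\chi_i\xi)|_{T_i}$. The function $Rw$ depends only on the element means of $w$, and $\Gamma w$ is piecewise constant.

Suppose $B_i$ is replaced by $Y=B_i+D\in\mathcal G$. Splitting (8) into its mean on $T_i$ and the remainder shows that $\mathcal J$ changes by
$$
\Delta_i(Y)=\Psi(x_i(Y))-\Psi(0)+\gamma\big(J^g(Y)-J^g(B_i)\big),
$$
where
$$
x_i(Y)=\chi_i\,\big(D,\ D(e-e_i^0)+(\mathbb 1+D\Gamma_i)^{-1}De_i^0\big).\tag{15}
$$
By (9), both $\mathbb 1+D\Gamma_i$ and its inverse have operator norm at most $M$.

Formula (15) is the Sherman–Morrison–Woodbury representation used in [12]. With a direct solver, all $\Gamma_i$ can be obtained by selected inversion [11]. For a general solver we use the diagonal estimator of Bekas, Kokiopoulou and Saad [7].

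**Lemma 13 (sampled model).** *For every $N\ge1$, at most $CN$ solves suffice to construct random lower semicontinuous functions $\hat\Delta_i$ on $\mathcal G$, which can be evaluated without further solves, such that*
$$
\mathbb E\sum_{i=1}^K\sup_{Y\in\mathcal G}|\hat\Delta_i(Y)-\Delta_i(Y)|\le CN^{-1/2}.
$$

*Proof.* Let $q\in X$ and $Q:X\to X$ be the gradient and the Hessian of $\Psi$ at zero. Computing $e$ and $q$ takes two solves, and so does each application of $Q$. Put
$$\mu_i=|T_i|+\|\chi_ie\|^2+\|\chi_iq\|^2 .$$
Then $\sum_i\mu_i\le C$ and $\|x_i(Y)\|^2\le C\mu_i$.

At most $CN$ elements have $\mu_i>1/N$. For each of them, two solves determine $R(\chi_i\xi)$ for all $\xi\in\mathbb C^2$, and we take $\hat\Delta_i=\Delta_i$.

For the other elements we sample. Let $A$ be a bounded operator on a real Hilbert space. Let $(b_{ik})_k$ be orthonormal bases of mutually orthogonal subspaces indexed by $i$, padded with zeros to a common length. For independent uniform signs $\zeta_j$, the random variable
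$$
\zeta_i\Big\langle b_{il},\,A\sum_j\zeta_jb_{jk}\Big\rangle
$$
has mean $\langle b_{il},Ab_{ik}\rangle$. Its variance is $\sum_{j\ne i}\langle A^*b_{il},b_{jk}\rangle^2\le\|A\|^2$. For fixed $k$, one application of $A$ gives these variables for all $i$ and $l$.

Apply this to $\Gamma$ with the subspaces $\chi_i\mathbb C^2$, and to $Q$ with the subspaces
$$
X_i=\{\chi_i(D,D'e+\xi):D,D'\in\mathbb S_{\mathbb C},\ \xi\in\mathbb C^2\},
$$
whose real dimension is at most $16$. Let $Q_i$ be the compression of $Q$ to $X_i$. Averaging $N$ samples costs $CN$ solves and gives estimates with
$$
\mathbb E\|\hat\Gamma_i-\Gamma_i\|+\mathbb E\|\hat Q_i-Q_i\|\le CN^{-1/2}\qquad\text{for every }i.
$$

Let $\iota$ be a bounded Lipschitz map on $\mathbb C^{2\times2}$ that agrees with inversion on the compact set $\{A:\|A\|,\|A^{-1}\|\le M\}$. Inversion times a smooth cut-off is such a map. Define $\hat x_i(Y)\in X_i$ by (15), with $\iota(\mathbb 1+D\hat\Gamma_i)$ in place of the inverse. Then
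$$
\|\hat x_i(Y)\|\le C\sqrt{\mu_i},\qquad\|\hat x_i(Y)-x_i(Y)\|\le C\sqrt{\mu_i}\,\|\hat\Gamma_i-\Gamma_i\|.
$$
Set
$$
\hat\Delta_i(Y)=\langle q,\hat x_i(Y)\rangle+\tfrac12\langle\hat Q_i\hat x_i(Y),\hat x_i(Y)\rangle+\gamma\big(J^g(Y)-J^g(B_i)\big).
$$
Taylor's theorem and $\|\chi_iq\|\le\sqrt{\mu_i}$ give
$$
\sup_Y|\hat\Delta_i(Y)-\Delta_i(Y)|\le C\mu_i\big(\sqrt{\mu_i}+\|\hat\Gamma_i-\Gamma_i\|+\|\hat Q_i-Q_i\|\big).
$$
Now use $\mu_i\le1/N$, take expectations and sum over $i$. ∎

**Algorithm 2 (sampled exchange method).** Choose $B^1\in\mathcal B$ and $N\ge1$. For $m=1,\dots,N$ do the following.

1. Construct the functions $\hat\Delta_i$ at $B^m$, and let $Y_i$ minimize $\hat\Delta_i$ over $\mathcal G$.
2. Independently for each $i$, set $B_i^{m+1}=Y_i$ with probability $N^{-1/2}$, and $B_i^{m+1}=B_i^m$ otherwise.

**Theorem 14 (total number of solves).** *Algorithm 2 uses at most $CN^2$ solves, and*
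$$
\frac1N\sum_{m=1}^N\mathbb E\,g(B^m)\le\frac{\mathcal J(B^1)-\min_{\mathcal B}\mathcal J+C}{\sqrt N}.
$$
*Thus $O(\varepsilon^{-4})$ solves suffice for an iterate chosen uniformly at random to have expected gap at most $\varepsilon$.*

*Proof.* Put $p=N^{-1/2}$. The true gains of the proposal $Y$ satisfy
$$
\sum_ig_i=-\sum_i\Delta_i(Y_i)\ge g(B^m)-2\sum_i\sup_{\mathcal G}|\hat\Delta_i-\Delta_i|.
$$
Lemmas 11 and 13 give
$$\mathbb E\,\mathcal J(B^{m+1})\le\mathbb E\,\mathcal J(B^m)-p\,\mathbb E\,g(B^m)+Cp^2 .$$
Sum over $m$ and divide by $Np$. The number of solves follows from Lemma 13. ∎

## 5. Examples

Both examples concern the original method, which consists of Step 3 alone. The first shows that Theorems 9 and 12 fail for it. The second shows that smoothness does not make its iterates converge.

### 5.1. Stalling on every mesh

Let $\Omega=(-2,2)^2$, $d=1$, $\omega=\sigma_0=\frac12$, $B_b=\mathbb 1$, $\Omega_P=\emptyset$ and $u_I=e^{\imath\omega x}$. Let $\Omega_D\subset(-1,1)^2$ be a polygon, and let $\mathcal G$ be the single edge $\psi(\alpha)=(1+\alpha)\mathbb 1$. For $\lambda>0$ take
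$$
f(B)=\operatorname{Re}\int_{\Omega_D}\Big(\overline{\nabla u_I}\cdot(B-\mathbb 1)\nabla u(B)+\frac\lambda2\operatorname{tr}(B-\mathbb 1)\Big).
$$
This objective satisfies Assumption 2.

**Proposition 15 (stalling).** *For every shape-regular family of meshes there is $\lambda>0$ such that the following holds on each mesh, for all $\gamma\ge0$. We have $C_S\le8$. The design $B^0\equiv\mathbb 1$ is the unique minimizer of $\mathcal J^\tau_{B^0}$ for all $\tau\ge0$ and all asymptotes. Nevertheless $g(B^0)\ge\lambda|\Omega_D|$.*

*Proof.* We have $\operatorname{Re}A_\epsilon\succeq\frac12\mathbb 1$, $\operatorname{Re}A_\mu\le1$ and $\|v\|_{L^2}\le\|\nabla v\|$ on $H_0^1(\Omega)$. Hence
$$
\operatorname{Re}a_B(v,\bar v)\ge\tfrac14\|\nabla v\|^2,\qquad|a_B(v,\varphi)|\le3\|\nabla v\|\|\nabla\varphi\|,
$$
and $C_S\le8$. Since $u(B^0)=0$, (6) gives
$$\mathcal J^\tau_{B^0}(B)-\mathcal J(B^0)\ge\lambda\sum_i|T_i|\alpha_i\qquad\text{for }B_i=\psi(\alpha_i).$$
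This proves the statement on the minimizer.

Now change one element $T$ to $2\cdot\mathbb 1$. The state satisfies $a_B(u,\varphi)=-\int_T\nabla u_I\cdot\nabla\varphi$. Taking $\varphi=\bar u$ shows that the first term of $f$ equals $-\operatorname{Re}a_B(u,\bar u)\le-\frac14\|\nabla u\|^2$.

Some nodal basis function $\varphi$ satisfies $|\partial_x\varphi|\ge1/(2\operatorname{diam}T)$ on $T$. By shape regularity $\|\nabla\varphi\|$ is bounded. Also $|\int_Te^{\imath\omega x}|\ge|T|\cos\frac12$. Testing with $\varphi$ therefore gives $\|\nabla u\|^2\ge8\lambda|T|$ for some $\lambda>0$ that depends only on the shape regularity.

With this $\lambda$, and since both materials have zero grayness, the gain of $T$ is at least $2\lambda|T|-\lambda|T|$. Summation over $T$ completes the proof. ∎

Started at $B^0$, the original method keeps a gap of at least $\lambda|\Omega_D|$. Algorithm 1 reduces it below any $\varepsilon$ in an expected number of $O(\varepsilon^{-2})$ iterations, with the same constant on all meshes.

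### 5.2. Divergence for smooth data

Theorem 11 b) of [22] asserts convergence of the whole sequence for $\delta>0$. Its proof infers this from vanishing steps and a convergent subsequence, which is not sufficient. We adapt a spiral of Palis and de Melo [20], see also [1], to show that an additional hypothesis is needed.

**Proposition 16 (divergence).** *There are a rotational parametrization and a $C^\infty$ function $f$, with $K=2$ and $\gamma=0$, for which the original method with $\delta>0$ generates a sequence with a circle of accumulation points.*

*Proof.* Let $\mathcal G$ consist of the rotations of $\operatorname{diag}(1,\frac14)$, that is, of the tensors
$$
Y(\varphi)=\tfrac58\mathbb 1+\tfrac38\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix}.
$$
Choose a smooth function $F$ on the torus with
$$F(\varphi,r)=e^{-1/r}\sin\vartheta,\qquad\vartheta:=1/r-\varphi,\qquad\text{for }0<r\le1 .$$
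Extend it to a smooth $f$ with $f(Y(\varphi),Y(r))=F(\varphi,r)$.

On $\mathcal G$, the inverses in Definition 5 are affine in $Y$ and have constant trace. Moreover $(Y(\varphi+t)-Y(\varphi))^2=\frac9{32}(1-\cos t)\mathbb 1$. As a function of the angle increment $t$, each element model is therefore
$$\text{const}+a\sin t+(b+c\tau)(1-\cos t).$$
Here $a$ is the corresponding partial derivative of $F$, $c>0$ is a constant, and $b$ depends continuously on the expansion point.

Fix $\tau$ so large that $b+c\tau\ge1$ everywhere and every nonzero step passes the descent test strictly. The iteration is then the continuous map with increments $t=-\arctan\big(a/(b+c\tau)\big)$.

Lift $\varphi$ to $\mathbb R$ and consider the strip $\Sigma=\{0<r\le r_1,\ \pi/4\le\vartheta\le\pi/2\}$. In $\Sigma$,
$$
\partial_\varphi F=-e^{-1/r}\cos\vartheta\le0,\qquad\partial_rF=r^{-2}e^{-1/r}(\sin\vartheta-\cos\vartheta)\ge0 .
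$$
For small $r_1$, a step from $\Sigma$ maps $r$ into $[r/2,r]$ and does not decrease $\varphi$. A step from $\vartheta=\pi/4$ leads to $\vartheta<\pi/4$, and a step from $\vartheta=\pi/2$ leads to $\vartheta>\pi/2$.

Start with $r=r_1$ and $\vartheta_1\in[\pi/4,\pi/2]$. Suppose an orbit first leaves $\Sigma$ at step $m$, with $\vartheta_m<\pi/4$. Then $\vartheta_k<\pi/2$ for all $k\le m$, so nearby orbits also leave first on the lower side. The same argument applies to the upper side. The two sets of initial values are thus relatively open, disjoint and nonempty. By connectedness, some orbit stays in $\Sigma$.

Along this orbit $r_m$ is nonincreasing. If its limit were positive, $\varphi_m$ would be monotone and bounded. The orbit would then converge to a critical point of $F$ in $\Sigma$, and there is none. Thus $r_m\to0$, and $\varphi_m=1/r_m-\vartheta_m\to\infty$ with increments tending to zero. Every pair $(Y(\varphi),Y(0))$ is an accumulation point. ∎

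## 6. Concluding Remarks

With one exchange step per iteration, the limit points of SGP are globally optimal on every element or patch. This property is approached at a rate that does not deteriorate under mesh refinement, also for purely discrete materials. The limit points need not be global minimizers of $\mathcal J$.

Two questions remain open. We do not know whether the exponents in Theorems 12 and 14 are optimal. Also, Proposition 4 gives no explicit value for $C_S$, which may be large near resonances, and it would be useful to have bounds that involve only the stability of the designs actually visited.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] A. Alalabi, L. Bociu, and P. Manns, *Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$*, arXiv:2606.17788, 2026.

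[3] G. Alessandrini, *Strong unique continuation for general elliptic equations in 2D*, J. Math. Anal. Appl., 386 (2012), pp. 669–676.

[4] A. Anantharaman and C. Le Bris, *A numerical approach related to defect-type theories for some weakly random problems in homogenization*, Multiscale Model. Simul., 9 (2011), pp. 513–544.

[5] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[6] A. Beck and Y. C. Eldar, *Sparsity constrained nonlinear optimization: optimality conditions and algorithms*, SIAM J. Optim., 23 (2013), pp. 1480–1509.

[7] C. Bekas, E. Kokiopoulou, and Y. Saad, *An estimator for the diagonal of a matrix*, Appl. Numer. Math., 57 (2007), pp. 1214–1229.

[8] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

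[9] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014), pp. 459–494.

[10] M. Duerinckx and A. Gloria, *Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius–Mossotti formulas*, Arch. Ration. Mech. Anal., 220 (2016), pp. 297–361.

[11] A. M. Erisman and W. F. Tinney, *On computing certain elements of the inverse of a sparse matrix*, Comm. ACM, 18 (1975), pp. 177–179.

[12] P. Gangl, N. Nees, and M. Stingl, *Efficient and accurate separable models for discrete material optimization: a continuous perspective*, arXiv:2302.05144, 2023.

[13] I. G. Graham and S. A. Sauter, *Stability and finite element error analysis for the Helmholtz equation with variable coefficients*, Math. Comp., 89 (2020), pp. 105–138.

[14] S. Lacoste-Julien, *Convergence rate of Frank–Wolfe for non-convex objectives*, arXiv:1607.00345, 2016.

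[15] J. M. Melenk and S. Sauter, *Convergence analysis for finite element discretizations of the Helmholtz equation with Dirichlet-to-Neumann boundary conditions*, Math. Comp., 79 (2010), pp. 1871–1914.

[16] F. Murat and L. Tartar, *H-convergence*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 21–43.

[17] N. Nees, L. Pflug, B. Mann, and M. Stingl, *Multi-material design optimization of optical properties of particulate products by discrete dipole approximation and sequential global programming*, Struct. Multidiscip. Optim., 66 (2023), article 5.

[18] N. Nees, L. Pflug, and M. Stingl, *Material optimization of optical properties of particulate products by transition matrix method and sequential global programming*, arXiv:2611.25906, 2026.

[19] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, SIAM J. Optim., 35 (2025).

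[20] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*, Springer, New York, 1982.

[21] P. Richtárik and M. Takáč, *Parallel coordinate descent methods for big data optimization*, Math. Program., 156 (2016), pp. 433–484.

[22] J. Semmler, L. Pflug, and M. Stingl, *Material optimization in transverse electromagnetic scattering applications*, SIAM J. Sci. Comput., 40 (2018), pp. B85–B109. Statement numbers refer to arXiv:1707.04137.

[23] D. Wachsmuth, *Control in the coefficients of an elliptic differential operator: topological derivatives and Pontryagin maximum principle*, arXiv:2405.04204, 2024.

[24] D. Wachsmuth, *A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle*, arXiv:2406.19010, 2024.
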